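# On the time-optimal input of a boundary controlled 1D parabolic PIDE and its finite-difference approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a 1D linear parabolic partial integro-differential equation (PIDE) with piecewise $C^1$ coefficients and a Volterra term. The state is to be steered exactly to zero in minimal time by a boundary input satisfying $-a\le f\le b$. Here $0<a<\infty$ and $0<b\le\infty$, and impulses are allowed when $b=\infty$. We assume that the initial state is nonzero and can be steered to zero in some time. We prove that the time-optimal input is unique and consists of infinitely many pulses above the level $-a$. Asymptotically, the $j^{\rm th}$ pulse precedes the final time by $\ell^2/(4\pi j)$ and has area $a\ell^2/(4\pi j^2)$, where $\ell=\int_0^1\theta^{-1/2}dx$ and $\theta$ is the diffusivity. We then prove that the minimal times of a finite-difference approximation converge to that of the PIDE, and that its time-optimal inputs converge weak-$*$. No filtering or relaxation of the target is needed. For stable PIDEs, the results cover the minimal-time transfer by nonnegative inputs to the steady state of a positive input.

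## I. Introduction

Inputs for distributed parameter systems are often computed by early lumping. The model is replaced with an ordinary differential equation (ODE) of order $n$, the control problem is solved for the ODE, and $n$ is increased. Chatterjee and Natarajan [2] justified this procedure for unconstrained motion planning of 1D parabolic partial differential equations (PDEs) with discontinuous coefficients. In [1], as a step towards null controllability, they extended their scheme to PIDEs with a Volterra term and proved that its solutions converge.

When the input is constrained, the transfer takes a positive minimal time. For two-sided bounds, the bang-bang property of the time-optimal input of the heat equation is classical [3], [4]. Lohéac, Trélat and Zuazua [5] showed that nonnegativity of the input alone creates a minimal time, which is attained by a measure. In [6] they showed that the time-optimal inputs of the finite-difference heat equation are finite sums of impulses. For 1D parabolic PDEs, Lohéac [7] used modal truncation to obtain a time-optimal input which is a countable sum of impulses, and addressed uniqueness among such inputs.

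To our knowledge, two questions have remained open even for the heat equation. The first is whether the minimal times of the finite-difference models converge. Convergence results such as [8] take a ball as the target instead of a point. The second is where the impulses or switches lie. The available descriptions are qualitative, see [7] and, for a related problem, [9].

In this work we answer the first question, and the second asymptotically, for the whole class of PIDEs in [1]. Let the constraint be $-a\le f\le b$, with $0<a<\infty$ and $0<b\le\infty$, and let $u_0\neq0$ be a state that can be steered to zero under it. We show that the time-optimal input is unique and is an infinite train of pulses above $-a$. If $T_*$ is the minimal time, then the starting times $t_j$ and areas $A_j$ of the pulses satisfy
$$
T_*-t_j\sim\frac{\ell^2}{4\pi j},\qquad t_{j+1}-t_j\sim\frac{\ell^2}{4\pi j^2},\qquad A_j\sim\frac{a\,\ell^2}{4\pi j^2},\qquad \ell=\int_0^1\frac{dx}{\sqrt{\theta(x)}}. \tag{1}
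$$
This law does not depend on $u_0$, on $b$, on the boundary conditions or on the lower-order and nonlocal terms. We also show that the minimal times and time-optimal inputs of the scheme in [1] converge whenever its initial states converge in $L^2$. We do not obtain a rate.

The reason for (1) is as follows. The all-pass filter whose poles are the large eigenvalues of the PIDE delays the frequency $\omega$ by about $\ell/\sqrt{2\omega}$. So, at a small time $r$ before the end, a null control contains almost no frequencies below $\ell^2/(2r^2)$. This bounds the spacing of the pulses from above. Optimality and a count of sign changes give the matching lower bound.

We use several known tools. The cut-off of a flat output is from [10] and [2], and modal truncation was used in [7]. Sign counting is in the spirit of the Markov–Krein theory [11]. The link between spectral gaps and oscillation is studied in [12].

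Section II reduces null control of the PIDE to a moment problem, and Section III treats the scheme. Section IV contains the two bounds on the spacing. The main results are in Section V and examples are in Section VI.

**Notations.** As in [1], $PC^1[0,1]$ is the space of piecewise $C^1$ functions, $h=1/(n+1)$ and $R_nu=[u(h)\ \cdots\ u(nh)]^\top$. For $v\in\mathbb R^n$, the function $S_nv$ equals $v_j$ on $((j-1)h,jh]$ and $0$ on $(nh,1]$. A hat denotes the Laplace transform. For an entire function $D(s)=\sum c_js^j$ we write $D(\partial)y=\sum c_jy^{(j)}$. The positive constants $C$ and $c$ may change from line to line, and $J$ always denotes a compact interval of positive length in $(0,\infty)$.

## II. The parabolic PIDE and its null controls

For $x\in[0,1]$ and $t\ge0$, consider
$$
u_t=\theta(x)u_{xx}+\sigma(x)u_x+\lambda(x)u+\int_0^x\varphi(x,\tilde x)u(\tilde x,t)\,d\tilde x, \tag{2}
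$$
$$
\alpha_0u_x(0,t)+\beta_0u(0,t)=0,\qquad \alpha_1u_x(1,t)+\beta_1u(1,t)=f(t), \tag{3}
$$
with initial state $u_0\in L^2(0,1)$. All data are real, $\theta,\sigma,\lambda\in PC^1[0,1]$, $\inf\theta>0$, $\varphi\in C^1([0,1]^2)$ and $(\alpha_i,\beta_i)\ne(0,0)$.

For $w\in H^2(0,1)$, let $\mathcal Pw$ be the right side of (2) applied to $w$, and let $\mathcal Aw$ be the same expression without the integral. With homogeneous boundary conditions they define operators on $L^2(0,1)$, and $\mathcal P$ generates an analytic semigroup $\mathbb S$ [1, Section II]. Fix a polynomial $\nu(x)$ satisfying (3) with $f=1$.

Fix $a\in(0,\infty)$ and $b\in(0,\infty]$. Let $\mathcal U_T$ be the set of finite signed measures $f$ supported in $[0,T]$ with $-a\,dt\le f\le b\,dt$. The upper bound is void if $b=\infty$. Integrating by parts in the solution formula of [1] gives
$$
u(t)=\mathbb S_tu_0+\int_{[0,T]}\big(\mathbb S_{t-t'}\mathcal P\nu-\mathcal P\mathbb S_{t-t'}\nu\big)\,df(t'),\qquad t>T,
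$$
and this formula defines the state for each $f\in\mathcal U_T$. We call $f$ a *null control in time $T$* if $u(t)=0$ for all $t>T$. The *minimal time* $T_*$ is the infimum of the $T$ for which $\mathcal U_T$ contains a null control. A null control in $\mathcal U_{T_*}$ is *time-optimal*.

Since the integral term is of Volterra type, the initial value problems
$$
\mathcal Pw=sw,\quad w(0)=\alpha_0,\ w_x(0)=-\beta_0,\qquad\qquad \mathcal Pz=sz-u_0,\quad z(0)=z_x(0)=0 \tag{4}
$$
have unique solutions $w(s)$ and $z(s)$, which are entire in $s$. Put
$$
\Delta(s)=\alpha_1w_x(1)+\beta_1w(1),\qquad N(s)=\alpha_1z_x(1)+\beta_1z(1).
$$
Gronwall's lemma, applied to $((1+|s|)^{1/2}w,\,w_x)$ and likewise to $z$, gives
$$
\|w(s)\|_{C^1}+|\Delta(s)|\le Ce^{C\sqrt{|s|}},\qquad \|z(s)\|_{C^1}+|N(s)|\le C\|u_0\|_{L^2}e^{C\sqrt{|s|}}. \tag{5}
$$
The zeros of $\Delta$ are the eigenvalues of $\mathcal P$, and $w(s)\ne0$ for all $s$. The transfer function from the input to the state is
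$$
H(s)=\nu+(s-\mathcal P)^{-1}(\mathcal P\nu-s\nu)=w(s)/\Delta(s). \tag{6}
$$

**Lemma 2.1.** *List the zeros of $\Delta$, with multiplicity, as $-\gamma_1,-\gamma_2,\dots$. For a suitable ordering and some $p$, the zeros with $k>p$ are simple, $0<\gamma_{p+1}<\gamma_{p+2}<\cdots$, and $\gamma_k\sim\pi^2k^2/\ell^2$.*

*Proof.* Let $\varpi(x)=\exp\int_0^x\sigma/\theta$. Then $\mathcal A$ is a regular Sturm–Liouville operator, self-adjoint for the weight $\varpi/\theta$. Its eigenvalues $-\xi_k$ are simple and $\xi_k\sim\pi^2k^2/\ell^2$ [13]. We claim that $\xi_{k+1}-\xi_k\to\infty$.

If $\mathcal Ay=-\xi y$ with $\xi\ge1$, then $E=\xi y^2+\theta y_x^2$ satisfies $|E_x|\le CE$ between the finitely many jumps of $\theta$. At each jump it changes by a bounded factor. So the first-order system for $X=(\sqrt\xi\,y,y_x)$ has propagators bounded uniformly in $\xi$, in both directions.

Let $X_k$ correspond to the $k^{\rm th}$ eigenfunction, with $X_k(0)$ the unit vector along $(\sqrt{\xi_k}\alpha_0,-\beta_0)$. Then $c\le|X_k|\le C$. Suppose that $\xi_{k+1}-\xi_k$ is bounded along a subsequence. The coefficient matrices and initial values of $X_k$ and $X_{k+1}$ then differ by $o(1)$, so $X_k-X_{k+1}\to0$ uniformly. Their first components are orthogonal and hence tend to zero in $L^2$. Integration by parts gives $\int\varpi y_x^2=\xi_k\int(\varpi/\theta)y^2+o(1)$. So $X_k\to0$ in $L^2$, a contradiction. This proves the claim.

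The operator $\mathcal P-\mathcal A$ is bounded. Hence the spectrum of $\mathcal A+t(\mathcal P-\mathcal A)$, $t\in[0,1]$, stays within a fixed distance of $\{-\xi_k\}$. By the claim and the continuity of Riesz projections, for large $k$ exactly one eigenvalue of $\mathcal P$, counted algebraically, lies near $-\xi_k$. It is real because $\mathcal P$ is real. It is a simple pole of the resolvent and so, by (6), a simple zero of $\Delta$. ∎

Fix a large $R\ge1$ such that $\Pi=\{\operatorname{Re}s\le R,\ |\operatorname{Im}s|\le R\}$ contains the zeros of $\Delta$. Let $s_0=5R$, let $\mathcal S=\{|\arg(s-s_0)|\le2\pi/3\}$, and let $\Gamma$ be the boundary of $\mathcal S$, oriented upwards.

A *cut-off for $J$* is a real function $\chi$ which equals $1$ to the left of $J$, equals $0$ to its right, and satisfies $|\chi^{(j)}|\le C^{j+1}j!^{3/2}$ for all $j$. Such Gevrey functions exist for every $J$.

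**Lemma 2.2.** *Let $D$ be entire, with zeros in $\Pi$, $|D(s)|\le C_0e^{C_0\sqrt{|s|}}$ and $|D(s_0)|\ge1/C_0$. Then the following hold, with constants that depend on $D$ only through $C_0$.*

*(i) $|1/D(s)|\le Ce^{C\sqrt{|s|}}$ on $\mathcal S$.*

*(ii) If $\chi$ is a cut-off and $y$ is holomorphic with $|y|\le A$ on a disc of radius $\eta$ about $t\in\mathbb R$, then $|D(\pm\partial)(\chi y)(t)|\le C_{\chi,\eta}A$.*

*Proof.* By Hadamard's theorem, $D(s)=D(s_0)\prod(1+\zeta_k)$, where $\zeta_k=(s-s_0)/(s_0-s_k)$ and $s_k$, $k\ge1$, are the zeros. On $\mathcal S$ we have $|\arg\zeta_k|\le3\pi/4$, so $|1+\zeta_k|\ge(1+|\zeta_k|)^{-2}$. By Jensen's formula, at most $C\sqrt r$ zeros lie within distance $r$ of $s_0$. Hence $\sum\log(1+|\zeta_k|)\le C\sqrt{|s-s_0|}$, which gives (i).

By Cauchy's estimates, the $j^{\rm th}$ Taylor coefficient of $D$ is at most $C^{j+1}/j!^2$ in modulus, while $|(\chi y)^{(j)}(t)|\le AC^{j+1}j!^{3/2}$. This gives (ii). ∎

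**Lemma 2.3.** *An input $f\in\mathcal U_T$ is a null control if and only if $Y=(\hat f-N)/\Delta$ is entire. In that case*
$$
\int_\Gamma e^{st}Y(s)\,ds=0\qquad\forall\,t>T. \tag{7}
$$
*If $u_0\ne0$, there is no null control in time $0$.*

*Proof.* The function
$$
\hat u(s)=(s-\mathcal P)^{-1}u_0+H(s)\hat f(s)=z(s)+w(s)Y(s)
$$
is the Laplace transform of an $L^2$-valued distribution supported in $[0,\infty)$. For $t>T$ this distribution equals $u(t)=\frac1{2\pi i}\int_\Gamma e^{st}\hat u\,ds$. If $f$ is a null control, then $\hat u$ is entire. So is $Y$, because $w(s)\neq0$.

Conversely, let $Y$ be entire. As a quotient of entire functions of order at most one, it has order at most one. By (5) and Lemma 2.2, $|e^{sT}Y(s)|\le Ce^{C\sqrt{|s|}}$ on $\Gamma$. The sector to the left of $\Gamma$ has opening $2\pi/3$. The Phragmén–Lindelöf principle, applied to $e^{sT}Y(s)e^{-C\sqrt{s_0-s}}$, extends the bound to this sector. Closing the contour to the left gives (7), and also $u(t)=0$ for $t>T$.

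For a null control in time $0$, the function $\hat u$ is a polynomial. By (6) it tends to zero as $s\to+\infty$. So $\hat u=0$ and $u_0=s\hat u-\mathcal P\hat u=0$. ∎

Let $V(D)$ be the space of real-valued linear combinations of the functions $\tau^je^{s\tau}$, where $s$ is a zero of $D$ of order greater than $j$. Put $V=V(\Delta)$. For $k\ge p$ let
$$
D_k(s)=\prod_{j>k}\Big(1+\frac{s}{\gamma_j-\gamma_{k+1}/2}\Big).
$$
Since $\gamma_j-\gamma_{k+1}/2\ge cj^2$, these functions satisfy the hypotheses of Lemma 2.2 uniformly in $k$.

**Lemma 2.4.** *Let $D=\Delta$ or $D=D_k$, and fix $J$ and $\epsilon>0$. There are kernels $\kappa_\tau\in C(J)$, holomorphic in $\tau$ for $\operatorname{Re}\tau>\max J+\epsilon$ and $|\operatorname{Im}\tau|<\epsilon/8$, such that*
$$
Q(\tau)=\int_JQ(t)\kappa_\tau(t)\,dt\quad\forall\,Q\in V(D),\qquad \|\kappa_\tau\|_\infty\le Ce^{s_0\operatorname{Re}\tau}.
$$
*The constant $C$ does not depend on $k$, and $\kappa_\tau$ is real for real $\tau$.*

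*Proof.* Let $E(t)=\frac1{2\pi i}\int_\Gamma e^{st}D(s)^{-1}ds$. By Lemma 2.2(i), $E$ is holomorphic for $|\arg t|<\pi/6$ and satisfies $D(\partial)E=0$ there. Also $|E(t)|\le Ce^{s_0\operatorname{Re}t}$ for $|\arg t|\le\pi/8$ and $|t|\ge\epsilon/2$.

All but finitely many zeros of $D$ are real. So the product formula shows that $1/D$ decays faster than any power in $\operatorname{Re}s\ge s_0$. Hence $E$, extended by zero to $t\le0$, is continuous and has Laplace transform $1/D$.

Let $\chi$ be a cut-off for $J$ and put $\kappa_\tau(t)=D(-\partial_t)[\chi(t)E(\tau-t)]$. This function is supported in $J$, and Lemma 2.2(ii) gives the bound. For real $\tau$ and $\operatorname{Re}s>s_0$, termwise integration by parts yields
$$
\int e^{st}\kappa_\tau(t)\,dt=e^{s\tau}-D(s)\int_{\min J}^{\tau}e^{st}(1-\chi(t))E(\tau-t)\,dt .
$$
Both sides are entire in $s$. Evaluating them and their derivatives at the zeros of $D$ gives the formula for real $\tau$. The general case follows by analytic continuation. ∎

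For $f\in\mathcal U_T$, let $\mu\in\mathcal U_T$ be its image under $\tau=T-t$. Thus $\tau$ is the remaining time. By Lemma 2.3, $f$ is a null control if and only if
$$
\int Q\,d\mu=\mathcal N_TQ:=[N(\partial)Q](T)\qquad\forall\,Q\in V. \tag{8}
$$
By (5) and Cauchy's estimates, for each $\eta>0$,
$$
|\mathcal N_TQ|\le C_\eta\|u_0\|_{L^2}\sup_{|\tau-T|\le\eta}|Q(\tau)|. \tag{9}
$$
For $T>\max J$, take $D=\Delta$ in Lemma 2.4 and put $\kappa^T=N(\partial_\tau)\kappa_\tau|_{\tau=T}$. Then $\kappa^T\in C(J)$ depends continuously on $T$ and
$$
\mathcal N_TQ=\int_JQ\,\kappa^T d\tau\quad\forall\,Q\in V,\qquad\|\kappa^T\|_\infty\le C_T\|u_0\|_{L^2}. \tag{10}
$$
In particular, $T_*<\infty$ if $u_0$ is small. If $\mathbb S$ is exponentially stable, then $T_*<\infty$ for every $u_0$.

*Remark 2.5.* Allowing impulses does not change $T_*$. Let $\mu$ satisfy (8). Its translate $\mu^\delta$ to the right by $\delta>0$ satisfies (8) for the time $T+\delta$. Approximate $\mu^\delta$ weak-$*$ by bounded functions $\mu_i\ge-a$ on $[\delta,T+\delta]$, and take $J\subset(0,\delta)$. Adding $\int\kappa_\tau\,d(\mu^\delta-\mu_i)(\tau)$ to $\mu_i$ restores (8), and this correction tends to zero in $C(J)$.

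## III. Semi-discrete approximation

Write $\theta_j=\theta(jh)$, and similarly for $\sigma$ and $\lambda$. In components, the scheme of [1] is
$$
\dot v_j=\theta_j\frac{v_{j+1}-2v_j+v_{j-1}}{h^2}+\sigma_jd_{j-1}+\lambda_jv_j+h\sum_{m=1}^j\varphi(jh,mh)v_m,\qquad 1\le j\le n. \tag{11}
$$
Here $d_j=(v_{j+1}-v_j)/h$ for $j\ge1$ and $d_0=-\beta_0v_1/(\alpha_0-h\beta_0)$. The values $v_0$ and $v_{n+1}$ are eliminated using
$$
v_0=r_0(4v_1-v_2),\quad r_0=\frac{\alpha_0}{3\alpha_0-2h\beta_0},\qquad \alpha_1\frac{3d_n-d_{n-1}}2+\beta_1v_{n+1}=f. \tag{12}
$$
For $n\gg1$ this is an ODE $\dot v=P_nv+B_nf$. We give it initial states $v_n^0\in\mathbb R^n$ such that
$$
S_nv_n^0\to u_0\quad\text{in }L^2(0,1). \tag{13}
$$
For continuous $u_0$ one may take $v_n^0=R_nu_0$. Null controls, time-optimal inputs and the minimal time $T_n$ of (11) are defined as for the PIDE.

**Lemma 3.1.** *For $n\gg1$ there are real polynomials $\Delta_n$ and $N_n$ with the following properties.*

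*(i) An input $f\in\mathcal U_T$ is a null control for (11) if and only if $(\hat f-N_n)/\Delta_n$ is entire.*

*(ii) $|\Delta_n(s)|+|N_n(s)|\le Ce^{C\sqrt{|s|}}$ with $C$ independent of $n$. Moreover $\Delta_n\to\Delta$ and $N_n\to N$ locally uniformly, and $S_n(s-P_n)^{-1}B_n\to H(s)$ in $L^2$ if $\Delta(s)\ne0$.*

*(iii) If $R$ is chosen large enough, the zeros of all the $\Delta_n$ lie in $\Pi$.*

*Proof.* The first relation in (12) gives $(v_2-2v_1+v_0)/h^2=(1-r_0)(d_1-d_0)/h$. Let $c_1=1/(1-r_0)$ and $c_j=1$ for $j>1$. Then the equation $(s-P_n)v=g+B_nf$, with $f\in\mathbb C$, is equivalent to the recursion
$$
d_j=d_{j-1}+\frac{hc_j}{\theta_j}\Big[(s-\lambda_j)v_j-\sigma_jd_{j-1}-h\sum_{m\le j}\varphi(jh,mh)v_m-g_j\Big],\qquad v_{j+1}=v_j+hd_j, \tag{14}
$$
together with the last relation in (12).

Run (14) with $v_1=\alpha_0-h\beta_0\neq0$ and $g=0$, and call the resulting vector and value of $f$ by the names $w_n(s)$ and $\Delta_n(s)$. Run it with $v_1=0$ and $g=v_n^0$ to define $z_n(s)$ and $N_n(s)$. The solution of (11) then has the transform $z_n+w_n(\hat f-N_n)/\Delta_n$. It vanishes for $t>T$ exactly when this transform is entire. This proves (i).

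Let $\varrho=(1+|s|)^{1/2}$ and $e_j=\max_{0\le m\le j}\max(\varrho|v_{m+1}|,|d_m|)$. From (14),
$$
e_j\le(1+Ch\varrho)^2\,(e_{j-1}+Ch|g_j|),
$$
which gives the bound in (ii).

For fixed $s$, the piecewise linear interpolants of $v_j$ and $d_j$ are thus bounded. They are equicontinuous, since $h\sum_{i<m\le j}|g_m|\le C\sqrt{(j-i)h}$. Summing (14) and using (13) shows that every uniform limit solves the corresponding problem in (4). Uniqueness for (4) gives convergence for each $s$, and Vitali's theorem completes the proof of (ii).

The zeros of $\Delta_n$ are eigenvalues of $P_n$. By [1, Proposition 3.2], $\|e^{P_nt}\|\le Ce^{Ct}$ for all $t\ge0$, uniformly in $n\gg1$. So their real parts are bounded above.

Without its integral term, which is uniformly bounded, $P_n$ is tridiagonal. Its off-diagonal entries are $\theta_j/h^2$ and $(\theta_{j+1}-h\sigma_{j+1})/h^2$, up to factors near $1$ or $2/3$ in the first and last rows. The products of the ratios of these entries are bounded above and below, because the factors $\theta_j/\theta_{j+1}$ telescope. So a diagonal matrix with uniformly bounded condition number makes the tridiagonal part symmetric. The imaginary parts of the eigenvalues of $P_n$ are therefore bounded, which proves (iii). ∎

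## IV. Spacing of the pulses

In this section $u_0\ne0$ and $T_*<\infty$. We call $\mu\in\mathcal U_{T_*}$ *optimal* if it satisfies (8).

Taking $Q=e^{-\gamma_{p+1}\tau}$ in (8) bounds the mass of the nonnegative measure $\mu+a\,d\tau$ on $[0,T]$, uniformly for bounded $T$. So optimal measures exist by weak-$*$ compactness, and $T_*>0$ by Lemma 2.3. Taking $Q=e^{-\gamma_k\tau}$, letting $k\to\infty$ and using (9) shows that they have no atom at $0$.

For $m>p$ let $V_m=V\big(\prod_{k\le m}(s+\gamma_k)\big)$. Let $T^{(m)}\le T_*$ be the least $T$ for which some $\mu_m\in\mathcal U_T$ satisfies (8) on $V_m$. By the same compactness, $\mu_m$ exists and $T^{(m)}\uparrow T_*$. Along a subsequence, $\mu_m$ converges weak-$*$ to an optimal measure $\mu_*$. We pass to subsequences without relabeling.

**Lemma 4.1.** *For large $m$ there are nonzero $\psi_m\in V_m$ with the following properties.*

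*(i) In $[0,T^{(m)}]$, $\mu_m=-a\,d\tau$ where $\psi_m>0$ and $\mu_m=b\,d\tau$ where $\psi_m<0$. If $b=\infty$, then $\psi_m\ge0$ on this interval.*

*(ii) The $\psi_m$ converge, locally uniformly on a complex neighborhood of $(0,\infty)$, to a function $\psi\not\equiv0$. Every optimal $\mu$ is related to $\psi$ in $(0,T_*)$ as in (i).*

*(iii) The set $Z_m$ of strict local minima of $\psi_m$ in $(0,T^{(m)})$ has at most $m/2+C$ elements.*

*Proof.* The functionals $Q\mapsto\int Q\,d\mu$, $\mu\in\mathcal U_T$, form a convex set $\mathcal C_T$ in the dual of $V_m$. For $T=T^{(m)}$ it contains $\mathcal N_T$.

Suppose that $\mathcal N_T$ is interior to a simplex with vertices in $\mathcal C_T$. For $T'$ slightly less than $T$, the vertices are close to points of $\mathcal C_{T'}$: restrict the measures to $[0,T']$ and move any atom at $T$ to $T'$. Then $\mathcal N_{T'}\in\mathcal C_{T'}$, contradicting minimality. So $\mathcal N_T$ is a boundary point, and $\mu_m$ minimizes $\int\psi_m\,d\mu$ over $\mathcal U_{T^{(m)}}$ for some $\psi_m\ne0$. This gives (i).

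Normalize $\|\psi_m\|_{L^1(0,T^{(m)})}=1$. Lemma 2.4, with $J$ near $0$, and Montel's theorem give a limit $\psi$. By (i),
$$
\mathcal N_{T^{(m)}}\psi_m=\int\psi_m\,d\mu_m\le-\min(a,b),
$$
so $\psi\not\equiv0$ by (9).

Let $\mu$ be optimal. By (i), the measure $\psi_m(\mu-\mu_m)$ is nonnegative on $[0,T^{(m)}]$. Its mass there is
$$
\mathcal N_{T_*}\psi_m-\mathcal N_{T^{(m)}}\psi_m-\int_{(T^{(m)},T_*]}\psi_m\,d\mu .
$$
The difference of the first two terms tends to zero. The last integral tends to zero if $b<\infty$. If $b=\infty$, its lower limit is nonnegative because $\psi(T_*)\ge0$. So the mass tends to zero. Restricting to compact subsets of $\{\psi\neq0\}\cap(0,T_*)$ proves (ii).

Nonzero elements of the fixed finite-dimensional space $V\big(\prod_{k\le p}(s+\gamma_k)\big)$ have at most $C$ zeros in $[0,T_*]$. By Rolle's theorem, applying $\partial+\gamma_k$ with $k>p$ reduces the number of zeros by at most one. A nonzero function annihilated by this operator has no zeros. Hence nonzero elements of $V_m$ have at most $m+C$ zeros in $[0,T_*]$. Apply this to $\psi_m'$, the case $\psi_m'=0$ being trivial. Since minima and maxima alternate, (iii) follows. ∎

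Introduce the all-pass function and its phase,
$$
\mathcal B(\zeta)=\prod_{k>p}\frac{\gamma_k-\zeta}{\gamma_k+\zeta},\qquad\mathcal B(i\xi)=e^{-i\vartheta(\xi)},\qquad\vartheta'(\xi)=\sum_{k>p}\frac{2\gamma_k}{\gamma_k^2+\xi^2}.
$$
The function $\vartheta'$ decreases in $|\xi|$. Lemma 2.1 and $\int_0^\infty2x^2(1+x^4)^{-1}dx=\pi/\sqrt2$ give $\vartheta'(\xi)\sim\ell/\sqrt{2|\xi|}$. So for each $\beta>0$,
$$
\vartheta'(\beta\omega)\sim r/\sqrt\beta\quad\text{as }r\to0,\qquad\text{where }\ \omega=\omega(r)=\frac{\ell^2}{2r^2}. \tag{15}
$$

Fix an optimal $\mu$. Let $M_r\ge0$ be the image of the measure $\omega(\mu+a\,d\tau)$ on $[0,T_*]$ under $x=\omega(\tau-r)$. Let $\mathcal G$ be the space of functions whose Fourier transform is in $C_c^\infty(-1,1)$. Fix a nonzero, even $G_0\in\mathcal G$ which is nonnegative and has a nonnegative Fourier transform. It has a strict, nondegenerate global maximum at $0$.

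**Lemma 4.2.** *Every sequence $r\to0$ has a subsequence along which $M_r$ converges vaguely to a measure $M$. Moreover $0\le M\le(a+b)\,dx$, and*
$$
\int G\,dM=a\int G\,dx \tag{16}
$$
*whenever $G$ is continuous, $|G(x)|\le C/(1+x^2)$, and the Fourier transform of $G$ has compact support in $(-1,1)$.*

*Proof.* We first show that $\int G\,dM_r\to a\int G\,dx$ for $G\in\mathcal G$. Let $\mu_0=\mu-\kappa^{T_*}d\tau$ for some $J\subset(0,T_*)$. Since $G$ is a Schwartz function and $\omega r\to\infty$, it suffices to prove
$$
\omega\int G(\omega(\tau-r))\,d\mu_0(\tau)\to0. \tag{17}
$$
The function $\hat\mu_0$ is bounded in the right half-plane. By (8) and (10) it vanishes at $\gamma_k$ for $k>p$. Hence
$$
|\hat\mu_0(\zeta)|\le C|\mathcal B(\zeta)|\le C\exp\Big(-\operatorname{Re}\zeta\sum_{k>p}\frac{2\gamma_k}{|\gamma_k+\zeta|^2}\Big).
$$
Write $G(x)=\int g(\xi)e^{-ix\xi}d\xi$, with $g$ supported in $(-\beta,\beta)$ and $\beta<1$. For $\zeta=\omega(\eta+i\xi)$ with $|\xi|\le\beta$ and $0\le\eta\le\epsilon$, we have
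$$
|\gamma_k+\zeta|^2\le(1+\epsilon)\big(\gamma_k^2+(\beta^2+\epsilon)\omega^2\big).
$$
Fix $\epsilon$ small. By (15), the sum in the exponent is at least $(1+c)r$ for small $r$. So $|e^{\zeta r}\hat\mu_0(\zeta)|\le Ce^{-c\omega r\eta}$. Define
$$
I(\eta)=\int\Big(g-i\eta g'-\tfrac12\eta^2g''\Big)(\xi)\,e^{\zeta r}\hat\mu_0(\zeta)\,d\xi .
$$
The integral in (17) is $I(0)$. The Cauchy–Riemann equation and an integration by parts give $I'(\eta)=-\frac i2\eta^2\int g'''e^{\zeta r}\hat\mu_0\,d\xi$. Therefore
$$
|I(0)|\le|I(\epsilon)|+\int_0^\epsilon|I'|\,d\eta\le C(\omega r)^{-3}\le Cr^3,
$$
which proves (17).

Testing with translates of $G_0$ bounds $M_r$ on compact sets, so vague limits exist. For $G\in\mathcal G$, the function $(1+x^2)|G|$ is majorized by an element of $\mathcal G$, namely a sum of equally spaced translates of $G_0$ with rapidly decreasing coefficients. So the tails of $\int G\,dM_r$ are uniformly small, and (16) holds on $\mathcal G$.

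Applying (16) to translates of $G_0$ gives $\sup_xM([x,x+1])<\infty$. For general $G$, apply (16) to $G(x)G_0(\epsilon x)/G_0(0)\in\mathcal G$ and let $\epsilon\to0$. ∎

Put $\rho=\pi b/(a+b)$, with $\rho=\pi$ if $b=\infty$. For $\beta>0$ let $W_\beta$ be the periodic measure which vanishes where $\cos\beta x>\cos\rho$ and equals $(a+b)\,dx$ elsewhere. If $b=\infty$, let it instead have atoms of mass $2\pi a/\beta$ at the points where $\cos\beta x=-1$. In both cases $W_\beta$ has mean $a$.

The next result is the upper bound on the spacing.

**Proposition 4.3.** *Let $\rho'>\rho$. For all small $r$, the measure $\mu+a\,d\tau$ has positive mass in $\{|\tau-r|<\rho'/\omega(r)\}$.*

*Proof.* Otherwise some limit $M$ in Lemma 4.2 vanishes on $(-\rho',\rho')$. For $\beta\in(\rho/\rho',1)$ let
$$
G(x)=\frac{\cos\beta x-\cos\rho}{\beta^2x^2-\rho^2}.
$$
This is an integrable entire function of type $\beta$, so its Fourier transform vanishes for $|\xi|\ge\beta$. Poisson's summation formula and (16) give
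$$
\int G\,dW_\beta=a\int G\,dx=\int G\,dM .
$$
The measure $G\,(M-W_\beta)$ is nonnegative. Indeed, both $M$ and $W_\beta$ vanish on $|x|<\rho/\beta$. Elsewhere, $W_\beta=0$ where $G>0$, and $W_\beta=(a+b)\,dx\ge M$ where $G<0$. Since this measure has mass zero, it vanishes. So $M=0$ on $\{\cos\beta x>\cos\rho\}$.

As $\beta$ varies, these open sets cover all large $|x|$. Thus $M$ has compact support, which contradicts (16) for distant translates of $G_0$. ∎

For the lower bound we need oscillating functions that do not affect the moments.

**Lemma 4.4.** *Let $g_0$ be a real Schwartz function whose Fourier transform vanishes on $[-\beta,\beta]$ for some $\beta>1$. Then there are real $g_r\in H^2(\mathbb R)$ such that*
$$
\int_0^\infty g_re^{-\gamma_k\tau}d\tau=0\quad\forall\,k>p,\qquad\lim_{r\to0}\|g_r-g_0(\omega(\cdot-r))\|_{C^1(\mathbb R)}=0 .
$$

*Proof.* Let $U$ be the Fourier multiplier with symbol $\mathcal B(i\xi)$. It is unitary on $H^2(\mathbb R)$ and preserves real functions. Let $\tilde g_0$ be the Fourier transform of $g_0$ and let $y=U^{-1}[g_0(\omega(\cdot-r))]$. Then
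$$
y(\tau)=\frac1{2\pi}\int_{|\xi|\ge\beta}e^{i\vartheta(\omega\xi)+i\omega\xi(\tau-r)}\,\tilde g_0(\xi)\,d\xi .
$$
By (15), $\vartheta'(\omega\xi)\le(1-2c)r$ for $|\xi|\ge\beta$ and small $r$. So for $\tau\le cr$, the $\xi$-derivative of the phase has modulus at least $\omega(2cr-\tau)$. Termwise differentiation gives $|\vartheta^{(j+1)}(\xi)|\le C_j|\xi|^{-j}\vartheta'(\xi)$, so the higher derivatives of the phase are $O(\omega r)$. Repeated integration by parts yields
$$
|y^{(j)}(\tau)|\le C_{j,L}\,\omega^j\,[\omega(2cr-\tau)]^{-L}\qquad\text{for }\tau\le cr\text{ and all }j,L.
$$
Since $\omega r=\ell^2/(2r)$, the norm of $y$ in $H^2(-\infty,cr)$ is $O(r^L)$ for every $L$.

Let $\chi$ be a cut-off for $[c/2,c]$ and put $g_r=U[(1-\chi(\cdot/r))y]$. Then $g_r-Uy\to0$ in $H^2$, and hence in $C^1$. Since $\mathcal B$ is bounded and holomorphic in the right half-plane, $g_r$ is supported in $[0,\infty)$ and $\hat g_r$ is divisible by $\mathcal B$. This gives the orthogonality. ∎

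**Proposition 4.5.** *Let $0<\rho'<\rho$. Only finitely many components of $\{\psi>0\}\cap(0,T_*)$ have length less than $2\rho'/\omega(r)$, where $r$ is the midpoint of the component.*

*Proof.* Suppose that there are infinitely many such short components. Their midpoints tend to $0$, because $\psi$ is analytic on $(0,\infty)$. We show that they make the number of sign changes too small for (8) to hold on $V_m$.

*Step 1: a comparison function.* Choose $\rho''\in(\rho',\rho)$ and $\beta>1$ with $\rho/\beta>\rho''$. Let $W$ be the convolution of $W_\beta$ with a smooth probability density, so narrow that $W=0$ near $[-\rho'',\rho'']$. For small $\epsilon>0$ put
$$
g_0(x)=\frac{G_0(\epsilon x)}{G_0(\epsilon\rho'')}\,\big(W(x)-a\big).
$$
Its Fourier transform vanishes on $|\xi|\le\beta-\epsilon$, so Lemma 4.4 applies.

The quotient in $g_0$ exceeds $1$ for $|x|<\rho''$ and is less than $1$ for $|x|>\rho''$. Hence $g_0<-a$ on $(-\rho'',\rho'')$ and $g_0>-a$ outside $[-\rho'',\rho'']$. Also $g_0'(\pm\rho'')\ne0$ and $\sup g_0<b$. These properties survive small $C^1$ perturbations, with slightly moved endpoints.

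Fix a large integer $K$. Choose $K$ short components with midpoints satisfying $r_{i+1}<r_i/4$, and let $g=\sum_{i=1}^Kg_{r_i}$. Outside $|\tau-r|\le r/2$, the function $g_r$ tends to zero in $C^1$ as $r\to0$. So, if $r_1$ is small enough:

- $\{g\le-a\}$ is the union of disjoint closed intervals $I_1,\dots,I_K$;
- the interior of $I_i$ contains the closure of the $i^{\rm th}$ component;
- $g<b$ everywhere, and $|g|\le\frac12\min(a,b)$ on $[T_*/4,\infty)$.

*Step 2: counting signs.* Call the components of $\{\tau\in(0,T^{(m)}):\psi_m(\tau)>0\}\setminus Z_m$ *humps*. The set $Z_m$ divides $(0,T^{(m)})$ into intervals, each of which contains at most one hump. So there are at most $m/2+C$ humps.

At each end of a short component, $\psi$ changes sign or has a strict local minimum. For large $m$, therefore, a zero of $\psi_m$ or a point of $Z_m$ lies close to that end. So each $I_i$ contains a whole hump. It can meet any other hump only in an initial or final segment. Removing $\bigcup I_i$ from the humps thus leaves $L$ disjoint open intervals, where
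$$
L\le m/2+C-K .
$$
Consider $\mu_m-g\,d\tau$ on $[0,T^{(m)}]$. By Lemma 4.1(i) and Step 1, it is nonpositive on these $L$ intervals and nonnegative elsewhere. On $J=[T_*/4,T_*/2]$ its variation is at least $\frac12\min(a,b)\,d\tau$.

*Step 3: a test function.* Let $k=m-2L-1\ge2K-C$, which exceeds $p$ for large $K$. Choose a nonzero real combination $Q$ of $e^{-\gamma_{k+1}\tau},\dots,e^{-\gamma_m\tau}$ that vanishes at the $2L$ endpoints of the intervals, doubly where two endpoints coincide. A nonzero combination of $2L+1$ real exponentials has at most $2L$ real zeros, counted with multiplicity. So we may take $Q<0$ on the $L$ intervals and $Q\ge0$ elsewhere. Using (8) on $V_m$ and Lemma 4.4,
$$
\tfrac12\min(a,b)\|Q\|_{L^1(J)}\le\int_{[0,T^{(m)}]}Q\,(d\mu_m-g\,d\tau)=\mathcal N_{T^{(m)}}Q+\int_{T^{(m)}}^\infty Qg\,d\tau. \tag{18}
$$
Put $\Lambda=\gamma_{k+1}/2$. Then $e^{\Lambda\tau}Q\in V(D_k)$. For $\operatorname{Re}\tau\ge3T_*/4$ in a fixed strip about the real axis, Lemma 2.4 gives
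$$
|Q(\tau)|\le C\exp\big(s_0\operatorname{Re}\tau-\Lambda(\operatorname{Re}\tau-T_*/2)\big)\|Q\|_{L^1(J)} .
$$
By (9), for large $K$ and $m$ the right side of (18) is at most $Ce^{-\Lambda T_*/4}\|Q\|_{L^1(J)}$, with $C$ independent of $K$ and $m$. Since $\Lambda\to\infty$ as $K\to\infty$, this is a contradiction. ∎

## V. Main results

If $b<\infty$, a *pulse* of an input $f$ is a maximal interval on which $f=b$ almost everywhere. If $b=\infty$, it is an atom of $f$. The *area* of a pulse is the mass of $f+a\,dt$ on it.

**Theorem 5.1.** *Let $0<a<\infty$ and $0<b\le\infty$. Let $u_0\in L^2(0,1)$ be nonzero, with $T_*<\infty$. Then $T_*>0$, and (2)–(3) has exactly one time-optimal input $f_*$. It has infinitely many pulses, which accumulate only at $T_*$, and it equals $-a$ on the rest of $[0,T_*]$. The starting times $t_1<t_2<\cdots<T_*$ and areas $A_j$ of the pulses satisfy (1).*

*Proof.* Existence and $T_*>0$ were shown in Section IV. Let $\mu$ be any optimal measure. We first prove (1), and then uniqueness.

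If $b<\infty$, we may change the signs of $u_0$, $\mu$ and $\psi$ and exchange $a$ with $b$. So Propositions 4.3 and 4.5 also hold for $b\,d\tau-\mu$ and $\{\psi<0\}$, with $\pi-\rho$ in place of $\rho$.

By Lemma 4.1(ii) and Proposition 4.3, $\psi$ has infinitely many zeros $\tau_1>\tau_2>\cdots$ in $(0,T_*)$, and $\tau_j\to0$. Propositions 4.3 and 4.5 together give
$$
(\tau_j-\tau_{j+1})\,\omega(\tau_j)=
\begin{cases}2\rho+o(1)&\text{if }\psi>0\text{ on }(\tau_{j+1},\tau_j),\\ 2(\pi-\rho)+o(1)&\text{if }\psi<0\text{ on }(\tau_{j+1},\tau_j).\end{cases} \tag{19}
$$

Let $b<\infty$. By (19) and Proposition 4.3, $\psi$ cannot have the same sign on two adjacent intervals when $j$ is large. So the signs eventually alternate. Near the remaining time $r$, consecutive pulses therefore start $(2\pi+o(1))/\omega(r)$ apart. Since $2(\pi-\rho)(a+b)=2\pi a$, each has area $(2\pi a+o(1))/\omega(r)$.

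Let $b=\infty$. Then $\mu+a\,d\tau$ is carried by the points $\tau_j$ and $T_*$. By (19), every limit $M$ of $M_{\tau_j}$ is carried by $2\pi\mathbb Z$. Choose $G\in\mathcal G$ such that the integer translates of its Fourier transform sum to $2\pi$. Then $G(0)=1$, $G$ vanishes on $2\pi\mathbb Z\setminus\{0\}$, and $\int G\,dx=2\pi$. So (16) gives $M(\{0\})=2\pi a$. Hence $\omega(\tau_j)\mu(\{\tau_j\})\to2\pi a$, and the spacing and areas are as in the previous case.

In both cases $r_j=T_*-t_j$ satisfies
$$
r_j-r_{j+1}\sim4\pi r_j^2/\ell^2,\qquad A_j\sim a(r_j-r_{j+1}).
$$
Thus $1/r_{j+1}-1/r_j\to4\pi/\ell^2$, and (1) follows.

For $b<\infty$, uniqueness is immediate from Lemma 4.1(ii). For $b=\infty$ we use Laguerre's rule [14, Part V]: if a bounded, compactly supported real function is not zero almost everywhere, then its Laplace transform has no more real zeros than the function has sign changes.

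Suppose that $\mu\ne\mu_*$. Put $\gamma=\gamma_{p+1}$ and
$$
F(\tau)=\int_{[0,\tau)}e^{-\gamma t}\,d(\mu-\mu_*)(t).
$$
By (8), $F=0$ for $\tau>T_*$, and $\hat F$ vanishes at $\gamma_k-\gamma$ for all $k>p+1$. Also, $F$ is constant on $(\tau_1,T_*]$ and on each $(\tau_{j+1},\tau_j]$, and at least one of these constants is nonzero. It suffices to show that $F(\tau_j)<0$ for only finitely many $j$. Then $F$ has finitely many sign changes, contrary to Laguerre's rule.

Choose $J$ in the interior of one of these intervals on which $F\neq0$. For small $\delta>0$ let $\mu^\delta$ be the translate of $\mu$ from Remark 2.5, and define
$$
F_m(\tau)=\int_{[0,\tau)}e^{-\gamma t}\Big(d\mu^\delta-d\mu_m-\big(\kappa^{T_*+\delta}-\kappa^{T^{(m)}}\big)dt\Big).
$$
By (8) and (10), the measure in parentheses annihilates $V_m$. So $F_m$ has compact support, and $\hat F_m$ has at least $m-p-1$ real zeros. For small $\delta$ and large $m$, $F_m$ is uniformly close to $F$ on $J$ and has a fixed nonzero sign there.

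Divide $(0,T_*+\delta]$ into cells, closed on the right, using the following points: the points of $Z_m$, the ends of $J$, the point $T^{(m)}$, and the atoms of $\mu^\delta$ beyond $T^{(m)}$. Since $\mu$ has finitely many atoms in $[T_*/2,T_*]$, there are at most $m/2+C$ cells, with $C$ independent of $\delta$ and $m$.

The atoms of $\mu_m$ in $(0,T^{(m)})$ belong to $Z_m$. So $F_m$ is nondecreasing on each cell in $(0,T^{(m)}]$ that is not contained in $J$. It is monotone on the cells beyond $T^{(m)}$. Hence $\{F_m>0\}$ meets each cell in at most one interval.

Suppose that $F_m<0$ at $K$ points of $Z_m\setminus J$. Then $\{F_m>0\}$ misses the $K$ cells ending at these points, and $F_m$ has at most $m+2C-2K$ sign changes. Laguerre's rule gives $K\le C_1$, with $C_1$ independent of $\delta$ and $m$.

Each $\tau_j$ is a strict local minimum of $\psi$, and so it is the limit of points $y_m\in Z_m\setminus J$. The measures $\mu_m+a\,d\tau$ are nonnegative and converge weak-$*$, so
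$$
\liminf_{m\to\infty}\int_{[0,y_m)}e^{-\gamma t}d\mu_m\ge\int_{[0,\tau_j)}e^{-\gamma t}d\mu_* .
$$
The translation moves the atom of $\mu$ at $\tau_j$ to the right, so
$$
\lim_{\delta\to0}\int_{[0,\tau_j]}e^{-\gamma t}d\mu^\delta=\int_{[0,\tau_j)}e^{-\gamma t}d\mu .
$$
Together with the continuity of $\kappa^T$, these relations give
$$
\limsup_{\delta\to0}\ \limsup_{m\to\infty}F_m(y_m)\le F(\tau_j).
$$
Hence $F(\tau_j)<0$ for at most $C_1$ indices $j$. ∎

We now show that early lumping recovers $T_*$ and $f_*$.

**Theorem 5.2.** *Assume the hypotheses of Theorem 5.1 and (13). Then, for $n\gg1$, the scheme (11) has a finite minimal time $T_n$ and a time-optimal input. For any choice $f_n$ of these inputs,*
$$
\lim_{n\to\infty}T_n=T_*,\qquad f_n\to f_*\ \text{ weak-}*\text{ as measures}.
$$
*If $b<\infty$, then also $f_n\to f_*$ in $L^q(0,\infty)$ for each $1\le q<\infty$.*

*Proof.* We first show that $\limsup T_n\le T_*$. Fix $\epsilon>0$ and a cut-off $\chi$ for some $J\subset(T_*,T_*+\epsilon)$. Put
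$$
Y_n=\frac{\hat f_*-N_n}{\Delta_n},\qquad y_n(t)=\frac1{2\pi i}\int_\Gamma e^{st}Y_n(s)\,ds .
$$
By Lemma 3.1, Lemma 2.2 applies to $\Delta_n$ uniformly in $n$. For $t$ in a small complex neighborhood of $J$, the integrand is therefore bounded by $Ce^{-c|s|}$. Dominated convergence and (7) give $y_n\to0$ uniformly on that neighborhood.

The function $y_n$ is the finite sum of the residues of $e^{st}Y_n(s)$. So it extends to a real exponential polynomial with $\Delta_n(\partial)y_n=0$, and $\hat y_n$ is the sum of the principal parts of $Y_n$. Define
$$
g_n=\Delta_n(\partial)(\chi y_n)=\Delta_n(\partial)\big((\chi-1)y_n\big).
$$
This function is supported in $J$, and $\|g_n\|_\infty\to0$ by Lemma 2.2(ii). Hence $f_*+g_n\in\mathcal U_{T_*+\epsilon}$ for $n\gg1$. Moreover,
$$
\frac{\hat f_*+\hat g_n-N_n}{\Delta_n}=Y_n-\hat y_n+\int_0^\infty\chi y_ne^{-st}dt
$$
is entire. By Lemma 3.1(i), $T_n\le T_*+\epsilon$.

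We next bound the discrete null controls. By Hurwitz's theorem, $\Delta_n$ has a single zero $s_n$ near $-\gamma_{p+1}$, and it is real. Every null control $f$ of (11) satisfies $\hat f(s_n)=N_n(s_n)$. So the null controls in $\mathcal U_{T_*+1}$ have total variation bounded uniformly in $n$. In particular, time-optimal inputs $f_n$ exist.

Every subsequence has a further subsequence along which $T_n\to T\le T_*$ and $f_n\to f\in\mathcal U_T$ weak-$*$. The entire functions $(\hat f_n-N_n)/\Delta_n$ then converge to $(\hat f-N)/\Delta$ uniformly on each circle that avoids the zeros of $\Delta$. By the maximum principle, the limit is entire. Lemma 2.3 shows that $f$ is a null control for the PIDE. So $T=T_*$, and $f=f_*$ by Theorem 5.1. This proves convergence of the whole sequence.

If $b<\infty$, the convergence is also weak-$*$ in $L^\infty$. Since $f_n\ge f_*$ where $f_*=-a$ and $f_n\le f_*$ where $f_*=b$, we get $\int_0^{T_*}|f_n-f_*|\,dt\to0$. The last assertion follows from $T_n\to T_*$ and the uniform bound on $f_n$. ∎

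Finally we consider the problem of [5]–[7]. An input on $[0,T]$ *steers the state to the steady state of the input $a$* if, when it is continued by the constant $a$, the state equals that steady state for $t>T$.

**Corollary 5.3.** *Let $\mathbb S$ be exponentially stable and $a>0$. Let $\bar u$ and, for $n\gg1$, $\bar v_n$ be the steady states of (2)–(3) and (11) for the constant input $a$. Let $u_0\in C[0,1]$ with $u_0\ne\bar u$.*

*(i) The minimal time $T_*$ for steering $u_0$ to $\bar u$ with a nonnegative measure is positive and finite. It is attained by exactly one input, which has the form $\sum_{j=1}^\infty A_j\delta_{t_j}$ and satisfies (1).*

*(ii) The minimal times for steering (11) from $R_nu_0$ to $\bar v_n$ with a nonnegative measure converge to $T_*$. The corresponding time-optimal inputs converge weak-$*$ to the input in (i).*

*Proof.* Stability gives $\Delta(0)\ne0$. So $S_n\bar v_n\to\bar u=aH(0)$ by Lemma 3.1(ii). Subtract the steady states from the states and $a$ from the inputs. This yields the null control problem with $b=\infty$ and initial states $u_0-\bar u$ and $R_nu_0-\bar v_n$, which satisfy (13). Its minimal time is finite by (10) and stability. Now apply Theorems 5.1 and 5.2. ∎

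## VI. Examples

The constants below are evaluations of (1), not the results of simulations.

**Example 1.** Take the PIDE of [1, Section V], for which $\theta(x)=1+x$ on $[0,0.5)$ and $\theta(x)=2$ on $[0.5,1]$. Then
$$
\ell=2(\sqrt{1.5}-1)+\frac1{2\sqrt2}\approx0.803 .
$$
Impose $|f|\le1$, and let $u_0\neq0$ have a finite minimal time. Each pulse contributes two switches. So the $j^{\rm th}$ switch of $f_*$ precedes $T_*$ by asymptotically $\ell^2/(2\pi j)\approx0.103/j$. Under (13), the time-optimal inputs of (11) converge to $f_*$ in $L^2$.

**Example 2.** Consider $u_t=u_{xx}$ on a rod of unit length, with the same nonnegative temperature applied at both ends. A constant initial temperature is to be changed to a different constant $a>0$, a transfer studied in [5]. By symmetry and rescaling, this is (2)–(3) with $\theta=4$, $\sigma=\lambda=\varphi=0$, $\alpha_0=\beta_1=1$ and $\beta_0=\alpha_1=0$. So $\ell=1/2$. Whether the rod is heated or cooled, the fastest input has infinitely many impulses, with
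$$
T_*-t_j\sim\frac1{16\pi j},\qquad A_j\sim\frac a{16\pi j^2}.
$$
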